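\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Preference-Based Policy Optimization at the Minimax Rate:\\ Vocabulary Size and the Cost of Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference-based policy optimization (PbPO), each episode compares an exploratory response with a response of the current policy. For linear token-level rewards with dimension $d$, norm bound $B$ and response length $H$, \citet{jia} bounds the regret over $K$ episodes by $\tO(B\kappa dH^{3/2}\sqrt K)$, where $\kappa$ can be exponential in $BH$. We show that, with a vocabulary of $A$ tokens and unrestricted policies, the minimax regret is $\Theta\big(H\sqrt{dK\min\{d,\log A\}}\big)$ once $K$ exceeds a polynomial in $B,d,H$. The constants are universal: no factor of $\kappa$, $B$ or $\log K$ remains. The upper bound holds for every $K$ after adding a polynomial burn-in term. For large vocabularies this term is $\tO(Bd^2H^3)$, and a new lower bound shows that it is necessary up to logarithms. The same results hold for sequence-level rewards.
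\end{abstract}

\section{Introduction}
Online reinforcement learning from human feedback (RLHF) improves a language model using comparisons between responses generated during training \citep{xiong}. \citet{jia} studies a version of this loop, PbPO, in which an \emph{enhancer} policy is compared with the most recently deployed policy and regret is charged to the deployed policies. For a linear reward model (RM), that paper gives regret $\tO(B\kappa d\sqrt K)$ at the sequence level and $\tO(B\kappa dH^{3/2}\sqrt K)$ at the token level. Its lower bounds are $\Omega(d\sqrt K)$ and $\Omega(dH\sqrt K)$.

The factor $\kappa$ is the inverse of the smallest slope of the logistic link. Recent work on dueling bandits moves it to an additive term \citep{zhang26,yahmed}, but that term is still exponential in the reward scale. Moreover, the token-level lower bound above uses $2^d$ distinct tokens, far more than a language model has. So the existing bounds identify neither the leading term for a given vocabulary nor the true cost of large rewards.

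We address both questions with a two-step algorithm. A \emph{screening} step finds, for most prompts, a shortlist of nearly tied responses that contains the best one. A \emph{refinement} step runs an experimental design inside the shortlists, where the link is almost linear. Table~\ref{tbl} summarizes the bounds. Our contributions are the following.
\begin{enumerate}
\item We determine the leading term of the minimax regret up to universal constants, for every vocabulary size. When $\log A\ll d$ it is smaller than $dH\sqrt K$ by a factor of order $\sqrt{d/\log A}$.
\item We bound the burn-in by a term that is linear in the reward scale, up to logarithms. The prompt distribution is unknown and arbitrary.
\item We prove a matching burn-in lower bound for large vocabularies. In particular, sequence-level regret $\tO(d\sqrt K+Bd)$ is impossible.
\end{enumerate}

\begin{table}[t]
\centering\small
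\begin{tabular}{lcc}
\hline
 & Sequence-level RM & Token-level RM\\
\hline
\citet{jia} & $\tO(B\kappa d\sqrt K)$ & $\tO(B\kappa dH^{3/2}\sqrt K)$\\
\citet{zhang26} & $\tO(d\sqrt{BK}+\kappa^2B^2d^2)$ & --\\
\citet{yahmed} (one prompt) & $\tO(d\sqrt K+\kappa d^3)$ & --\\
\hline
Leading term, upper and lower & $\Theta(\sqrt{dLK})$ & $\Theta(H\sqrt{dL_AK})$\\
Burn-in, upper & $\tO\big((B+\sqrt{d/L})d^2\big)$ & $\tO\big((BH+\sqrt{d/L_A})d^2H^2\big)$\\
Burn-in, lower ($L=d$, $L_A=d$) & $\widetilde\Omega(Bd^2)$ & $\widetilde\Omega(Bd^2H^3)$\\
\hline
\end{tabular}
\caption{Earlier bounds (top) and ours (bottom). With $N$ responses and $A$ tokens, $L=\min\{d,\log_2N\}$ and $L_A=\min\{d,\log_2A\}$. The second and third rows also cover the regret of the exploratory response.}
\label{tbl}
\end{table}

\section{Problem Formulation}
Prompts are drawn independently from a distribution $\mu$. Responses lie in a finite set $\mathcal Y$ of size $N\ge2$. For strings of $H$ tokens from a vocabulary of size $A$, we have $N=A^H$. A policy assigns to each prompt a distribution on $\mathcal Y$, and every such policy can be written autoregressively. All policies are allowed; Remark~\ref{rem:class} explains why this matters.

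\noindent\textbf{Optimization objective.} Let $r^\star$ be the true reward, $J(\pi)=\E_{x\sim\mu,\,y\sim\pi(\cdot\mid x)}\,r^\star(x,y)$ and $\gap(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. As in \citet{jia}, the learner deploys policies $\pi^0,\pi^1,\dots$ and incurs
\[
\Reg(K)=\sum_{k=1}^K\gap(\pi^k).
\]

\noindent\textbf{Preference optimization.} In episode $k$ the learner chooses an enhancer $\hat\pi^k$. A prompt $x\sim\mu$ is drawn, followed by an enhancer response $y^0\sim\hat\pi^k(\cdot\mid x)$ and a \emph{reference} response $y^1\sim\pi^{k-1}(\cdot\mid x)$. The learner sees these and a label $o\in\{0,1\}$ with
\[
\Pr(o=1)=\sigma\big(r^\star(x,y^0)-r^\star(x,y^1)\big),\qquad \sigma(u)=1/(1+e^{-u}).
\]
It then chooses $\pi^k$. The minimax regret $\mathfrak R(K)$ is the infimum over learners of the worst-case expected regret. The worst case is over prompt distributions, feature maps and parameters satisfying the assumption in force.

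\noindent\textbf{Notations.} We write $\|z\|_V^2=z^\top Vz$. The letter $C$ denotes a positive universal constant that may change between occurrences. Tildes hide logarithmic factors. Ties are broken in a fixed order.

\section{Policy Optimization by Screening and Refinement}
\subsection{PbPO with Sequence-Level Reward Model}

\begin{assumption}[Linear sequence-level RM]\label{as:seq}
The reward is $r^\star(x,y)=\ip{\theta^\star}{\phi(x,y)}$. The feature map $\phi$ is known, takes values in $\mathbb R^d$, and satisfies $\|\phi\|_2\le1$. Also $\|\theta^\star\|_2\le B$ for a known $B\ge1$.
\end{assumption}

Put $L=\min\{d,\log_2N\}$ and $\eta=\frac14\sqrt{L/d}$. When the prompt is clear, write $z_{yy'}=\phi(x,y)-\phi(x,y')$.

\subsubsection{Algorithm}
Algorithm~\ref{alg} runs in epochs of doubling length. Epoch $j$ turns a base policy $\bar\pi_{j-1}$ into a new base policy $\bar\pi_j$.

\noindent\textbf{Step 1: Screening.} This step maintains a center $c$ and a matrix $V$, with a step size $\alpha$. For a prompt $x$ define
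\begin{gather*}
w(z)=\|z\|_{V^{-1}},\qquad \hat y=\arg\max_y\ip c{\phi(x,y)},\qquad g(y)=\ip c{z_{\hat yy}},\\
S=\{y:g(y)\le1\},\qquad \omega=\max_{y,y'\in S}w(z_{yy'}).
\end{gather*}
A pair of responses with feature difference $z$ is \emph{unresolved} if
\[
w(z)>\tfrac14\qquad\text{and}\qquad|\ip cz|\le1+\alpha w(z).
\]
The prompt is \emph{settled} if it has no unresolved pair. On a settled prompt,
\begin{equation}\label{eq:settled}
\omega\le\tfrac14,\qquad w(z_{yy'})\le\max\big\{\tfrac14,\ |g(y)-g(y')|/\alpha\big\}\quad\text{for all }y,y'.
\end{equation}
Thus responses with close estimated rewards have close true rewards, provided $\|\theta^\star-c\|_V\le1$. To find a good response that is missing from $S$, the enhancer need only guess the scalar $g(y)$ approximately, however large $N$ is.

Labels are subsampled by the local case-control rule of \citet{fithian}. This recenters the logistic link at a chosen offset, so that a retained label is informative even when the predicted reward difference is large.

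\noindent\textbf{Step 2: Refinement.} Let $S'=S$ if the prompt is settled and $\omega\le\eta$, and let $S'=\{\hat y\}$ otherwise. A subscript $t$ means that an object is computed from the $t$-th screening state $(c_t,V_t)$. This step compares responses within $S'_\tau$ for a random index $\tau$. Its choices never depend on its own labels.

Let $(c,V)=(c_{n+1},V_{n+1})$ be the last screening state and $(z_i,o_i)_{i\le n}$ the refinement data. Set $f_i(u)=\sigma(\ip c{z_i}+u)$ for $|u|\le\eta$, and extend $f_i$ to $\mathbb R$ by its tangent lines at $\pm\eta$. Define $\hat\theta$ as the zero of
\begin{equation}\label{eq:est}
F(\theta)=V(\theta-c)+\sum_{i=1}^n\big(f_i(\ip{\theta-c}{z_i})-o_i\big)z_i .
\end{equation}
It exists and is unique, because $F$ is the gradient of a strongly convex function.

\begin{algorithm}[t]
\caption{Screening and refinement}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\phi$, $B$, $\delta\in(0,1/2]$, any deterministic policy $\bar\pi_0$
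\FOR{epochs $j=1,2,\dots$}
\STATE $n=2^j$, \ $\lambda=\log(8B^2n/\delta)$, \ $\alpha=1/(1000d\lambda)$, \ $c_1=0$, \ $V_1=I/(4B^2)$
\STATE In each episode below, $b$ is a fresh response of $\bar\pi_{j-1}$ to the current prompt
\STATE \textbf{Step 1: Screening}
\FOR{$t=1,\dots,n$}
\IF{the prompt is not settled under $(c_t,V_t)$}
\STATE Let $(y^0,y^1)$ be an unresolved pair, and let $T$ be $\ip{c_t}{z_{y^0y^1}}$ clipped to $[-1,1]$
\ELSE
\STATE $y^1=b$ if $b\in S_t$, and $y^1=\hat y_t$ otherwise
\STATE With probability $1/2$, let $y^0=\arg\max_{y\in S_t}w_t(z_{yy^1})$ \label{ln:wide}
\STATE Otherwise draw $G\in[1,7B]$ with density $1/(G\log(7B))$, and let $y^0=\arg\min_{y\in\mathcal Y}|g_t(y)-G|$ \label{ln:level}
\STATE $T=\ip{c_t}{z_{y^0y^1}}$
\ENDIF
\STATE Observe $o$; put $s=2o-1$, $z=z_{y^0y^1}$ and $v=z/\max\{1,w_t(z)\}$
\STATE With probability $\min\{1,e^{-sT}\}$, \emph{keep} the label: $c_{t+1}=c_t+\alpha sV_t^{-1}v$, \ $V_{t+1}=V_t+\frac\alpha{10}vv^\top$
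\STATE If the label is not kept, $(c_{t+1},V_{t+1})=(c_t,V_t)$
\ENDFOR
\STATE \textbf{Step 2: Refinement.} Set $W_0=V_{n+1}$
\FOR{$i=1,\dots,n$}
\STATE Draw $\tau$ uniformly from $\{1,\dots,n\}$; let $y^1=b$ if $b\in S'_\tau$, and $y^1=\hat y_\tau$ otherwise
\STATE $y^0=\arg\max_{y\in S'_\tau}\|z_{yy^1}\|_{W_{i-1}^{-1}}$; observe $o_i$; put $z_i=z_{y^0y^1}$ and $W_i=W_{i-1}+z_iz_i^\top$
\ENDFOR
\STATE Compute $\hat\theta$ from \eqref{eq:est}. The policy $\bar\pi_j$ draws $\tau$ uniformly and answers $\arg\max_{y\in S'_\tau}\ip{\hat\theta}{\phi(x,y)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The random variables that select responses are the index inside $\bar\pi_{j-1}$, the fair coin, $G$ and $\tau$. We call them \emph{seeds} and draw them before the prompt. Given the seeds of episode $k$, both responses are functions of the prompt. These functions are $\hat\pi^k$ and $\pi^{k-1}$, so the algorithm follows the protocol of Section~2.

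\subsubsection{Learning Guarantee}

\begin{theorem}[Regret bound with sequence-level RM]\label{thm:seq}
Let Assumption~\ref{as:seq} hold and let $K\ge1$. There is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\delta$ such that, for every $\ell\ge0$, Algorithm~\ref{alg} satisfies
\[
\Reg(K)\le C\sqrt{(d+\ell)(L+\ell)K}+C\big(B+\sqrt{d/L}\big)d^2\log^4(2BK/\delta)
\]
on $\mathcal G$, except on a set of probability at most $e^{-\ell}$. With $\delta=1/(2K)$,
\[
\E\,\Reg(K)\le C\sqrt{dLK}+C\big(B+\sqrt{d/L}\big)d^2\log^4(2BK).
\]
\end{theorem}

\begin{corollary}[Sample complexity with sequence-level RM]\label{cor:seq}
For $\epsilon\in(0,1)$ and suitable $j$ and $\delta$, the policy $\bar\pi_j$ has $\E\,\gap(\bar\pi_j)\le\epsilon$ and uses
$\mathcal O(dL/\epsilon^2)+\tO\big((B+\sqrt{d/L})d^2/\epsilon\big)$ labels.
\end{corollary}

The next theorem addresses the two terms of Theorem~\ref{thm:seq} in turn.

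\begin{theorem}[Regret lower bounds with sequence-level RM]\label{thm:lowseq}
Under Assumption~\ref{as:seq}:
\begin{enumerate}
\item[(i)] If $K\ge d^2/(4B^2)$, then $\mathfrak R(K)\ge\sqrt{dLK}/C$.
\item[(ii)] If $d\ge2$, $N\ge2^d$ and $\min\{B,d\}\ge C\log(Bd)$, then for every $K$,
\[
\mathfrak R(K)\ge\frac1C\min\Big\{K,\ \frac{Bd^2}{\log^2(Bd)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:seq} and~\ref{thm:lowseq}(i) give $\mathfrak R(K)=\Theta(\sqrt{dLK})$ for all $K$ above a threshold $\tO((B^2+d/L)d^3/L)$. Under the conditions of (ii), we get $\mathfrak R(K)=\widetilde\Theta(d\sqrt K+Bd^2)$ for all $K\ge Bd^2$.
\end{remark}

\begin{remark}[Restricted policy classes]\label{rem:class}
The upper bounds of \citet{jia} are stated for a general policy class. In that generality an exponential factor cannot be avoided. Take two equally likely prompts $i=1,2$, two responses with $\phi(i,0)=0$ and $\phi(i,1)$ the $i$-th unit vector, and two policies, the $i$-th of which answers $1$ on prompt $i$ only. Let $B\ge4$ and $\theta^\pm=(B/2\pm u,\,B/2\mp u)$, with $u^2=\min\{1,e^{B/2-1}/(4K)\}$. The two parameters have different optimal policies, and the wrong policy loses $u$. By Lemma~\ref{lem:kl}, the two histories are within Kullback--Leibler divergence $2Ku^2e^{1-B/2}\le1/2$. Pinsker's inequality gives expected regret at least $Ku/4=\Omega(\min\{K,e^{B/4}\sqrt K\})$ for one of the parameters.
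\end{remark}

\subsection{PbPO with Token-Level Reward Model}

\begin{assumption}[Linear token-level RM]\label{as:tok}
Responses are strings of $H$ tokens from a vocabulary of size $A\ge2$, and $r^\star(x,y)=\sum_{h=1}^H\ip{\theta_h^\star}{\phi(x,y_{\le h})}$. The features are known, lie in $\mathbb R^d$, and have norm at most $1$. Also $\|\theta_h^\star\|_2\le B$ for a known $B\ge1$.
\end{assumption}

Put $L_A=\min\{d,\log_2A\}$.

\subsubsection{Algorithm}
Run Algorithm~\ref{alg} in dimension $dH$, with norm bound $BH$ and features $H^{-1/2}(\phi(x,y_{\le h}))_{h\le H}$.

\subsubsection{Learning Guarantee}

\begin{theorem}[Regret bound with token-level RM]\label{thm:tok}
Under Assumption~\ref{as:tok}, for all $K\ge1$ and $\ell\ge0$, with probability at least $1-\delta-e^{-\ell}$,
\[
\Reg(K)\le C\sqrt{(dH+\ell)(HL_A+\ell)K}+C\big(BH+\sqrt{d/L_A}\big)d^2H^2\log^4(2BHK/\delta).
\]
With $\delta=1/(2K)$,
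\[
\E\,\Reg(K)\le CH\sqrt{dL_AK}+C\big(BH+\sqrt{d/L_A}\big)d^2H^2\log^4(2BHK).
\]
\end{theorem}

\begin{corollary}[Sample complexity with token-level RM]\label{cor:tok}
An output policy with expected gap at most $\epsilon$ is obtained from
$\mathcal O(dH^2L_A/\epsilon^2)+\tO\big((BH+\sqrt{d/L_A})d^2H^2/\epsilon\big)$ labels.
\end{corollary}

\begin{theorem}[Regret lower bounds with token-level RM]\label{thm:lowtok}
Under Assumption~\ref{as:tok}:
\begin{enumerate}
\item[(i)] If $K\ge d^2/(4B^2)$, then $\mathfrak R(K)\ge H\sqrt{dL_AK}/C$.
\item[(ii)] If $d\ge2$, $A\ge2^d$ and $\min\{BH,dH\}\ge C\log(BdH)$, then for every $K$,
\[
\mathfrak R(K)\ge\frac1C\min\Big\{K,\ \frac{Bd^2H^3}{\log^2(BdH)}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $A\ge2^d$ and large $K$, these theorems close the gap of order $\kappa\sqrt H$ left by \citet{jia}. For smaller vocabularies the correct rate is $H\sqrt{dK\log A}$.

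\section{Related Work}
\noindent\textbf{RLHF and dueling bandits.} \citet{saha} gives regret bounds for linear contextual dueling bandits, including one of order $\sqrt{dK}$ for finitely many arms, up to logarithms and factors of $\kappa$. \citet{di} obtain a leading term $\tO(dB^{3/2}\sqrt K)$. The closest later results are those of \citet{zhang26} and \citet{yahmed} in Table~\ref{tbl}, which also treat nonlinear reward classes. All four papers charge both responses. Their upper bounds therefore apply to our criterion, and our lower bounds apply to theirs when contexts are allowed. We claim no upper bound for their criterion. \citet{chen} avoid exponential factors in sample complexity, at the price of the eighth power of the reward range in the $\epsilon^{-2}$ term.

\noindent\textbf{Logistic bandits and experimental design.} Our screening update is an online Newton step \citep{hazan} applied to labels subsampled as in \citet{fithian}. Localizing the parameter before estimating it precisely is familiar from logistic bandits \citep{faury}. Label-independent designs yield a $\log N$ dependence in \citet{auer}. For logistic models they are used by \citet{li17}, \citet{jun} and \citet{bae}, whose split of the error into noise and remainder we follow.

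Greedy uncertainty sampling goes back to \citet{wynn}. With random contexts, the design guarantees of \citet{ruan}, \citet{zanette} and \citet{liu} lose logarithmic factors. Lemma~\ref{lem:design} avoids this loss by comparing with an optimal design in the sense of \citet{kw}. Independence of the prompts is important here: for linear bandits with adversarial contexts, \citet{li19} show that a factor $\sqrt{\log K}$ is necessary.

\section{Conclusion}
For long horizons, the minimax regret of PbPO depends on the dimension, the response length and the vocabulary size, and not on the reward scale. Large rewards cost an additive term, which we determined up to logarithms for large vocabularies. Our bounds do not settle the burn-in for small vocabularies, or the rate at horizons shorter than the burn-in. The results are statistical: Algorithm~\ref{alg} searches over pairs of responses, which is not efficient when $N=A^H$.

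\begin{thebibliography}{99}\small
\bibitem[Auer(2002)]{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Bae and Lee(2026)]{bae} S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
\bibitem[Ben Yahmed et~al.(2026)]{yahmed} A. Ben Yahmed, M. Abeille and C. Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351.
\bibitem[Chen et~al.(2025)]{chen} M. Chen, Y. Chen, W. Sun and X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
\bibitem[Di et~al.(2025)]{di} Q. Di, J. He and Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. \emph{ICML}, 2025.
\bibitem[Faury et~al.(2022)]{faury} L. Faury, M. Abeille, K.-S. Jun and C. Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.
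\bibitem[Fithian and Hastie(2014)]{fithian} W. Fithian and T. Hastie. Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.}, 2014.
\bibitem[Hazan et~al.(2007)]{hazan} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem[Jia(2025)]{jia} C. Jia. Bootstrapping LLMs via preference-based policy optimization. arXiv:2511.12867.
\bibitem[Jun et~al.(2021)]{jun} K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. \emph{ICML}, 2021.
\bibitem[Kiefer and Wolfowitz(1960)]{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem[Li et~al.(2017)]{li17} L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}, 2017.
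\bibitem[Li et~al.(2019)]{li19} Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem[Liu et~al.(2026)]{liu} S. Liu, A. Bakhtiari, A. Ayoub, B. Hao and C. Szepesv\'ari. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167.
\bibitem[Ruan et~al.(2021)]{ruan} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[Saha(2021)]{saha} A. Saha. Optimal algorithms for stochastic contextual preference bandits. \emph{NeurIPS}, 2021.
\bibitem[Wynn(1970)]{wynn} H. P. Wynn. The sequential generation of D-optimum experimental designs. \emph{Ann. Math. Statist.}, 1970.
\bibitem[Xiong et~al.(2024)]{xiong} W. Xiong et al. Iterative preference learning from human feedback: bridging theory and practice for RLHF under KL-constraint. \emph{ICML}, 2024.
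\bibitem[Zanette et~al.(2021)]{zanette} A. Zanette, K. Dong, J. Lee and E. Brunskill. Design of experiments for stochastic contextual linear bandits. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2026)]{zhang26} C. Zhang, X. Li, Q. Di, W. Zhang and Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.
\end{thebibliography}

\appendix
\section{Proofs for PbPO with Sequence-Level Reward Model}
Propositions~\ref{pr:conf}--\ref{pr:ref} concern one epoch $j$, conditionally on the earlier epochs. Put $p=\delta/(8n)$. Each of $\log(1/p)$, $\log(7B)$ and $\log(1+B^2n)$ is at most $\lambda$.

For screening episode $t$, define $\Psi_t=\|\theta^\star-c_t\|_{V_t}^2$ and $\err_t(z)=\ip{\theta^\star-c_t}z$. Since $V_t\succeq V_1$,
\begin{equation}\label{eq:err}
\Psi_t\le1\quad\Longrightarrow\quad|\err_t(z_{yy'})|\le w_t(z_{yy'})\le4B\quad\text{and}\quad g_t(y)\le6B .
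\end{equation}
For the queried difference $z$, write $w=w_t(z)$, $m=\max\{1,w\}$ and $\Delta=\err_t(z)$. If the label is kept, set
\[
q_t=\|v\|_{V_t^{-1}}^2=\min\{1,w\}^2,\qquad \Gamma_t=\frac{\min\{\Delta^2,|\Delta|\}}m,\qquad u_t=\frac\Delta m .
\]
Otherwise set $q_t=\Gamma_t=u_t=0$. When $\Psi_t\le1$ we have $|\Delta|\le m$, so $u_t^2\le\Gamma_t\le1$.

\begin{proposition}[Confidence]\label{pr:conf}
Always $\sum_{t\le n}q_t\le1/(50\alpha^2)$. With probability at least $1-p$, we have $\Psi_t\le1$ for all $t\le n+1$ and $\sum_{t\le n}\Gamma_t\le10/\alpha$.
\end{proposition}

\begin{proof}
We have $\det V_{t+1}=(1+\alpha q_t/10)\det V_t$. Also $V_{n+1}\preceq(1+B^2n)V_1$, because $\|v\|_2\le2$. Hence $\frac\alpha{20}\sum_tq_t\le d\lambda=1/(1000\alpha)$, which is the first claim.

Consider a kept label. By Lemma~\ref{lem:cc}, given the past, the query and the fact that it is kept, $s$ has mean
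\[
\bar s=\tanh\big((\Delta+\beta)/2\big),\qquad\beta=\ip{c_t}z-T .
\]
On a settled prompt $\beta=0$. Otherwise $|\beta|\le\alpha w$ and $w>1/4$. In both cases $|\beta|/m\le4\alpha q_t$.

If $|\Delta|\ge2|\beta|$, then $\bar s\Delta\ge|\Delta|\tanh(|\Delta|/4)\ge\frac15\min\{\Delta^2,|\Delta|\}$. If $|\Delta|<2|\beta|$, then $\bar s\Delta\ge-|\Delta|\ge\frac15\min\{\Delta^2,|\Delta|\}-\frac{12}5|\beta|$. Dividing by $m$ gives
\[
\bar su_t\ge\Gamma_t/5-10\alpha q_t .
\]
If $\Psi_t\le1$, expanding the update now yields
\begin{align}
\Psi_{t+1}-\Psi_t&=-2\alpha su_t+\alpha^2q_t+\tfrac\alpha{10}(u_t-\alpha sq_t)^2\notag\\
&\le-2\alpha su_t+2\alpha^2q_t+\tfrac\alpha5u_t^2\notag\\
&\le2\alpha(\bar s-s)u_t-\tfrac\alpha5\Gamma_t+22\alpha^2q_t.\label{eq:drift}
\end{align}
This also holds for a discarded label, since both sides vanish.

By Hoeffding's lemma, $\exp\sum_{i\le t}\big((\bar s_i-s_i)u_i/10-u_i^2/200\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-p$,
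\[
\sum_{i\le t}(\bar s_i-s_i)u_i\le\frac1{20}\sum_{i\le t}u_i^2+10\lambda\qquad\text{for all }t .
\]
On this event, suppose that $\Psi_1,\dots,\Psi_t\le1$. Summing \eqref{eq:drift} and using $\Psi_1\le1/4$ and $u_i^2\le\Gamma_i$, we obtain
\[
\Psi_{t+1}+\frac\alpha{10}\sum_{i\le t}\Gamma_i\le\frac14+\frac{22}{50}+20\alpha\lambda\le1 .
\]
Induction on $t$ proves the remaining claims.
\end{proof}

We next bound the reward lost by restricting to a shortlist. For a prompt $x$, let $\rho_t(x)$ be the maximum of $0$ and the numbers $r^\star(x,y)-r^\star(x,\hat y_t)$ over $y\notin S_t$. Define
\[
\loss_t(x)=\begin{cases}\rho_t(x)+\omega_t\mathbf 1\{\omega_t>\eta\}&\text{if $x$ is settled under }(c_t,V_t),\\ 2B&\text{otherwise.}\end{cases}
\]
If $\Psi_t\le1$, then
\begin{equation}\label{eq:swap}
r^\star(x,y)-r^\star(x,\hat y_t)\le\loss_t(x)\qquad\text{for every }y\notin S'_t .
\end{equation}
This is immediate unless $x$ is settled and $y\in S_t\setminus S_t'$. In that case $\omega_t>\eta$, and the left side equals $\err_t(z_{y\hat y_t})-g_t(y)\le\omega_t$. Since $S'_t\subseteq S_t$, the bound covers every $y\notin S_t$ as well.

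\begin{proposition}[Screening loss]\label{pr:loss}
With probability at least $1-3p$, the conclusions of Proposition~\ref{pr:conf} hold and
\[
Q_j:=\sum_{t=1}^n\E_{x\sim\mu}\,\loss_t(x)\le C\big(B+\sqrt{d/L}\big)d^2\lambda^3 .
\]
\end{proposition}

\begin{proof}
Fix a history with $\Psi_t\le1$ and a prompt $x$, and drop the subscript $t$. Let $\E'$ average over the seeds, the label and the decision to keep it. We use the lower bounds on the keeping probability from Lemma~\ref{lem:cc}.

\emph{Unsettled prompts.} Here $|T|\le1$ and $w>1/4$. Hence $\E'q\ge1/(16e)$, and $2B\le32eB\,\E'q$.

\emph{Wide shortlists.} Let $x$ be settled. Since $y^1\in S$, the triangle inequality shows that line~\ref{ln:wide} chooses a pair with $\omega/2\le w\le1/4$. This pair has $|T|\le1$. Hence $\E'q\ge\omega^2/(8e)$, and
\[
\omega\mathbf 1\{\omega>\eta\}\le\omega^2/\eta\le(8e/\eta)\,\E'q .
\]

\emph{Missed responses.} Let $x$ be settled and suppose that $\rho>0$, attained at $y^\dagger\notin S$. Put $g^\dagger=g(y^\dagger)\in(1,6B]$. Since $\rho\le2B$, the interval $\mathcal I=[g^\dagger,g^\dagger+\alpha\rho/8]$ lies in $[1,7B]$. The probability that line~\ref{ln:level} is used with $G\in\mathcal I$ is at least
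\[
\frac{\alpha\rho}{16(g^\dagger+\rho)\log(7B)} .
\]
Suppose this happens. Then $|g(y^0)-G|\le G-g^\dagger$, so $g^\dagger\le g(y^0)\le g^\dagger+\alpha\rho/4$. By \eqref{eq:settled}, $w(z_{y^0y^\dagger})\le(1+\rho)/4$ and $w(z_{\hat yy^1})\le1/4$. Also $\err(z_{y^\dagger\hat y})=\rho+g^\dagger$. Therefore \eqref{eq:err} gives
\[
\Delta=\err(z_{y^0y^\dagger})+\err(z_{y^\dagger\hat y})+\err(z_{\hat yy^1})\ge g^\dagger-\tfrac12+\tfrac34\rho\ge\frac{g^\dagger+\rho}2\ge\frac12 .
\]
The offset $T=g(y^1)-g(y^0)$ lies in $[-g^\dagger-\alpha\rho/4,\,0]$. Thus $\ip{\theta^\star}z=\Delta+T\ge-1/2$, and the label is kept with probability at least $\sigma(-1/2)>1/3$. When it is kept, $\Gamma\ge\Delta/(2m)\ge(g^\dagger+\rho)/(16B)$. Multiplying these estimates gives
\[
\E'\Gamma\ge\frac{\alpha\rho}{768B\lambda}.
\]

The three cases together show that
\[
\loss_t(x)\le C(B+1/\eta)\,\E'q_t+C(B\lambda/\alpha)\,\E'\min\{1,\Gamma_t\}.
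\]
Average over $x$ and sum over $t$. Apply Lemma~\ref{lem:mart} to $q_t$ and to $\min\{1,\Gamma_t\}$, and then Proposition~\ref{pr:conf}. With probability at least $1-3p$,
\[
Q_j\le C(B+1/\eta)(\alpha^{-2}+\lambda)+C(B\lambda/\alpha)(\alpha^{-1}+\lambda).
\]
Substituting $\alpha$ and $\eta$ finishes the proof.
\end{proof}

\begin{proposition}[Refinement]\label{pr:ref}
Condition on an outcome of Step~1 with $\Psi_t\le1$ for all $t\le n+1$. For every $\ell\ge0$, with probability at least $1-3e^{-\ell}$,
\[
\gap(\bar\pi_j)\le Q_j/n+C\sqrt{(d+\ell)(L+\ell)/n}.
\]
\end{proposition}

\begin{proof}
Write $(c,V)=(c_{n+1},V_{n+1})$. For a fresh prompt $x$ and a uniform $\tau$, let $Z=\{z_{yy'}:y,y'\in S'_\tau\}$. By \eqref{eq:swap}, the best response in $S'_\tau$ is within $\loss_\tau(x)$ of optimal. Since $\bar\pi_j$ maximizes the estimated reward on $S'_\tau$,
\begin{equation}\label{eq:gap}
\gap(\bar\pi_j)\le Q_j/n+\E_Z\max_{z\in Z}|\ip{\hat\theta-\theta^\star}z| .
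\end{equation}

\noindent\textbf{Step 1: the design.} Every $z\in Z$ has $\|z\|_{V^{-1}}\le\|z\|_{V_\tau^{-1}}\le\eta$ and $|\ip{c_\tau}z|\le1$. Consequently $|\ip{\theta^\star-c}z|\le\eta$ and $|\ip cz|\le1+2\eta\le3/2$. As $\sigma'(3/2)>1/7$,
\[
M:=V+\sum_i\sigma'(\ip c{z_i})z_iz_i^\top\succeq W_n/7 .
\]
The sets $Z_i$ met during refinement are independent copies of $Z$. The reference lies in $S'_\tau$, so the triangle inequality gives $\|z_i\|_{W_{i-1}^{-1}}\ge\frac12\max_{z\in Z_i}\|z\|_{W_{i-1}^{-1}}$. By Lemma~\ref{lem:design} and Markov's inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:lev}
\E_Z\max_{z\in Z}\|z\|_{M^{-1}}^2\le224(3d+\ell)/n .
\end{equation}

\noindent\textbf{Step 2: linearization.} Let $\zeta=\sum_i\big(o_i-\sigma(\ip{\theta^\star}{z_i})\big)z_i$ and $U=M^{-1/2}\zeta$. Because $|\ip{\theta^\star-c}{z_i}|\le\eta$, we have $F(\theta^\star)=V(\theta^\star-c)-\zeta$.

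Since $|\sigma''|\le\sigma'$, the derivative $f_i'$ is everywhere within a factor $e^{\eta}$ of $\sigma'(\ip c{z_i})$. Let $\bar M$ be the average Jacobian of $F$ on the segment from $\theta^\star$ to $\hat\theta$. Then $e^{-\eta}M\preceq\bar M\preceq e^\eta M$ and
\[
\hat\theta-\theta^\star=\bar M^{-1}\big(\zeta-V(\theta^\star-c)\big).
\]
In operator norm, $\|M^{1/2}\bar M^{-1}M^{1/2}-I\|\le e^\eta-1\le2\eta$. Also $\|V(\theta^\star-c)\|_{M^{-1}}\le1$. Hence, for $z\in Z$,
\begin{equation}\label{eq:lin}
|\ip{\hat\theta-\theta^\star}z|\le\|z\|_{M^{-1}}\big(\sqrt{\chi(Z)}+2\eta\|U\|_2+2\big),\qquad
\chi(Z)=\max_{z\in Z\setminus\{0\}}\frac{\ip{M^{-1/2}z}U^2}{\|z\|_{M^{-1}}^2}.
\end{equation}
Here $\chi(\{0\})=0$.

\noindent\textbf{Step 3: the noise.} Condition on $z_1,\dots,z_n$. They were chosen without using $o_1,\dots,o_n$, so these labels are now independent with means $\sigma(\ip{\theta^\star}{z_i})$. Hoeffding's lemma and $\sum_iz_iz_i^\top\preceq7M$ give $\E e^{\ip aU}\le e^{\|a\|_2^2}$ for every $a\in\mathbb R^d$.

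By Lemma~\ref{lem:quad}, $\E e^{\|U\|_2^2/8}\le2^{d/2}$. For a fixed $Z$, we have $|Z|\le N^2$ and $\chi(Z)\le\|U\|_2^2$. The same lemma therefore gives
\[
\E e^{\chi(Z)/8}\le\min\{\sqrt2N^2,\,2^{d/2}\}\le e^{3L}.
\]
By Jensen's inequality, $\E\exp(\E_Z\chi(Z)/8)\le e^{3L}$. So with probability at least $1-2e^{-\ell}$,
\[
\E_Z\chi(Z)\le8(3L+\ell),\qquad\eta^2\|U\|_2^2\le8\eta^2(d+\ell)\le(L+\ell)/2 .
\]
Insert \eqref{eq:lin} into \eqref{eq:gap}, apply the Cauchy--Schwarz inequality over $Z$, and use \eqref{eq:lev}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:seq}]
The policies $\pi^0,\dots,\pi^K$ supply the references in episodes $1,\dots,K+1$. Let $j_K$ be the epoch containing episode $K+1$, so that $2^{j_K}\le3K$. For the analysis, let this epoch run to its end.

Let $\gamma_k$ be the conditional expectation of $\gap(\pi^{k-1})$ just before the seeds of episode $k$ are drawn. Gaps lie in $[0,2B]$. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/2$,
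\[
\Reg(K)\le2\sum_{k=1}^{K+1}\gamma_k+2B\log(2/\delta).
\]
Let $\mathcal G$ be the event that this holds and that the event of Proposition~\ref{pr:loss} holds in every epoch. Its complement has probability at most $\delta/2+\sum_j3\delta/(8\cdot2^j)\le\delta$.

In epoch $j$, the reference is the response $b$ of $\bar\pi_{j-1}$ unless $b$ lies outside the shortlist in use. On $\mathcal G$, inequality \eqref{eq:swap} bounds the cost of replacing it. Thus $\gamma_k-\gap(\bar\pi_{j-1})$ is at most $\E_x\loss_t(x)$ in screening episode $t$, and at most $Q_j/2^j$ in a refinement episode. The sum of $\gamma_k$ over epoch $j$ is therefore at most $2^{j+1}\gap(\bar\pi_{j-1})+2Q_j$.

Apply Proposition~\ref{pr:ref} in epoch $j\le j_K$ with $\ell_j=\ell+2+j_K-j$. The failure probabilities add up to at most $e^{-\ell}$. Outside these failures, on $\mathcal G$,
\[
\sum_{k=1}^{K+1}\gamma_k\le8B+6\sum_{j\le j_K}Q_j+C\sqrt{(d+\ell)(L+\ell)}\sum_{j\le j_K}2^{j/2}(3+j_K-j).
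\]
The last sum is at most $C\sqrt K$. Both $j_K$ and every value of $\lambda$ used are at most $C\log(2BK/\delta)$. Proposition~\ref{pr:loss} now gives the first bound. For the second, integrate the tail in $\ell$ on $\mathcal G$, and use $\Reg(K)\le2BK$ outside $\mathcal G$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:seq}]
The policy $\bar\pi_j$ uses fewer than $4n$ labels, where $n=2^j$. Take $\delta=1/n$. Propositions~\ref{pr:loss} and~\ref{pr:ref}, integrated over $\ell$, give
\[
\E\,\gap(\bar\pi_j)\le C\sqrt{dL/n}+C\big(B+\sqrt{d/L}\big)d^2\log^3(2Bn)/n .
\]
Choose $n$ so that each term is at most $\epsilon/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lowseq}]
This is Theorem~\ref{thm:lowtok}, proved below, with $H=1$ and $A=N$.
\end{proof}

\section{Proofs for PbPO with Token-Level Reward Model}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tok} and Corollary~\ref{cor:tok}]
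The rescaled features have norm at most $1$. The corresponding parameter $\sqrt H(\theta_1^\star,\dots,\theta_H^\star)$ has norm at most $BH$. Since $N=A^H$, Theorem~\ref{thm:seq} and Corollary~\ref{cor:seq} apply with $(d,B,L)$ replaced by $(dH,BH,HL_A)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lowtok}(i)]
We use the hypercube argument found in \citet{jia}, with the coordinates divided into blocks as in \citet{li19}. Let $m=\lfloor L_A\rfloor$ and $n=\lfloor d/m\rfloor$, so that $m\ge L_A/2$ and $d/2\le nm\le d$. Take $n$ equally likely prompts and give each its own block of $m$ coordinates.

Map the vocabulary onto $\{\pm1\}^m$. The feature of a token is its sign vector divided by $\sqrt m$, placed in the block of the prompt. Choose the $nm$ used coordinates of each $\theta_h^\star$ independently and uniformly from $\{\pm u\}$, where $u^2=nm/(4K)$, and set the others to zero. Then $\|\theta_h^\star\|_2\le d/(2\sqrt K)\le B$.

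Flipping one coordinate of one $\theta^\star_h$ affects only one prompt. There it changes any reward difference by at most $4u/\sqrt m$. By Lemma~\ref{lem:kl} and the chain rule, the two laws of the history have divergence at most $(K/n)\cdot2u^2/m=1/2$. Their total variation distance is at most $1/2$.

Hence, averaged over the parameter, a response of $\pi^k$ to that prompt has the wrong sign in that coordinate with probability at least $1/4$, for each $k\le K$. A response has $Hm$ signs, and each wrong sign costs $2u/\sqrt m$. The average regret is at least
\[
K\cdot Hm\cdot\frac14\cdot\frac{2u}{\sqrt m}=\frac{Hm\sqrt{nK}}4\ge\frac{H\sqrt{dL_AK}}8 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lowtok}(ii)]
We construct safe and risky responses in two scenarios. To tell the scenarios apart, the learner must find a good risky response. To find one, it must compare risky responses with each other, and so must deploy them.

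Put $R=BH$, $n=(d-1)H$ and $\rho=2\log(4Rn^2)$. Regret is nondecreasing in $K$, so we may replace $K$ by $\min\{K,\lfloor Rn^2\rfloor\}$. If the constant in the hypothesis is large enough, then
\begin{equation}\label{eq:rho}
2\log(4K)\le\rho\le\min\{R/8,\ n/256\}.
\end{equation}
It suffices to prove that $\mathfrak R(K)\ge\min\{\rho K/2,\ 2^{-13}Rn^2/\rho^2\}$.

\noindent\textbf{Step 1: the instances.} There is one prompt. A response is \emph{safe} if it begins with a designated token, and then all its features are zero. All other responses are \emph{risky}. Assign a vector in $\{\pm1\}^{d-1}$ to each token, so that every vector is assigned to some non-designated token. A risky response thus encodes $a=(a_1,\dots,a_H)\in\{\pm1\}^n$, and every $a$ occurs. Its $h$-th feature is $2^{-1/2}\big(1,\ a_h/\sqrt{d-1}\big)$.

For $\nu\in\{\pm1\}^n$ and $b\in\{R/2,\rho\}$, let
\[
\theta_h^\star=\sqrt2\Big(-\frac bH,\ \frac{2\rho\sqrt{d-1}}n\,\nu_h\Big).
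\]
Then $\|\theta_h^\star\|_2^2=2(b^2+4\rho^2)/H^2\le B^2$. Safe responses have reward $0$, and risky ones have reward $-b+2\rho\ip\nu a/n$. Draw $\nu$ uniformly. Call a risky response \emph{aligned} if $\ip\nu a>n/4$.

In scenario $0$, where $b=R/2$, every risky response has reward at most $-R/4$. In scenario $1$, where $b=\rho$, the optimal reward is $\rho$, and risky responses that are not aligned have reward at most $-\rho/2$. Comparisons between two risky responses have the same law in both scenarios.

Fix a learner, and let $\mathcal R_0,\mathcal R_1$ be its expected regrets in the two scenarios. Assume that $\mathcal R_0\le2^{-13}Rn^2/\rho^2$. We show that $\mathcal R_1\ge\rho K/2$.

\noindent\textbf{Step 2: few informative comparisons.} Define an auxiliary law $\Q$ by letting a safe response always beat a risky one, with all other comparisons unchanged. Let $P$ count the episodes $k\le K$ in which both responses are risky.

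In scenario $0$, a risky reference in an episode $k\ge2$ is a sample from $\pi^{k-1}$ that loses at least $R/4$. So $\E_0P\le1+4\mathcal R_0/R$. Scenario $0$ and $\Q$ can be coupled to agree except with probability $Ke^{-R/4}$, which is at most $1/K$ by \eqref{eq:rho}. Therefore
\[
\E_\Q P\le2+4\mathcal R_0/R\le2+2^{-11}n^2/\rho^2 .
\]

\noindent\textbf{Step 3: little information.} Let $Y$ be the history of the first $K$ episodes together with the two responses of episode $K+1$. Let $\Q_\nu$ be its law given $\nu$, and let $\nu^{(i)}$ be $\nu$ with coordinate $i$ flipped. Under $\Q$, only comparisons of two risky responses depend on $\nu$. A flip changes their reward difference by at most $8\rho/n$. By Lemma~\ref{lem:kl},
\[
\KL(\Q_\nu\,\|\,\Q_{\nu^{(i)}})\le8\rho^2\,\E_{\Q_\nu}P/n^2 .
\]
Independence of the coordinates of $\nu$ and convexity of the divergence now give
\[
I(\nu;Y)\le\sum_{i=1}^nI(\nu_i;Y\mid\nu_{-i})\le\frac12\sum_{i=1}^n\E_\nu\KL(\Q_\nu\,\|\,\Q_{\nu^{(i)}})\le\frac{4\rho^2}n\,\E_\Q P .
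\]

\noindent\textbf{Step 4: no aligned response is found.} Let $E$ be the event that some response in $Y$ is aligned. If $\nu$ and $Y$ were independent, Hoeffding's inequality would bound its probability by $2(K+1)e^{-n/32}\le e^{-n/64}$. Data processing applied to $\mathbf 1_E$ therefore gives $\Q(E)\cdot n/64\le I(\nu;Y)+\log2$. With \eqref{eq:rho},
\[
\Q(E)\le\frac{256\rho^2}{n^2}\Big(2+\frac{n^2}{2^{11}\rho^2}\Big)+\frac{64\log2}n\le\frac1{128}+\frac18+\frac1{16}<\frac14 .
\]
Couple scenario $1$ with $\Q$. As long as the histories agree and no aligned response has appeared, the labels of an episode differ with probability at most $e^{-\rho/2}\le1/(4K)$. Thus, in scenario $1$, with probability at least $1/2$ no aligned response appears in episodes $1,\dots,K+1$. On that event, each reference drawn from $\pi^1,\dots,\pi^K$ loses at least $\rho$. Hence $\mathcal R_1\ge\rho K/2$.
\end{proof}

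\section{Supporting Lemmas}

\begin{lemma}[Recentering by subsampling; \citealp{fithian}]\label{lem:cc}
Let $s\in\{\pm1\}$ with $\Pr(s=1)=\sigma(u)$, and keep $s$ with probability $\min\{1,e^{-sT}\}$. Then $\E[s\mid\mathrm{kept}]=\tanh((u-T)/2)$. The keeping probability is at least $e^{-|T|}$, and it is at least $\sigma(u)$ when $T\le0$.
\end{lemma}

\begin{proof}
Given that $s$ is kept, the odds of $s=1$ are $e^u\min\{1,e^{-T}\}/\min\{1,e^T\}=e^{u-T}$. Either value is kept with probability at least $e^{-|T|}$. If $T\le0$, the value $s=1$ is always kept.
\end{proof}

\begin{lemma}[Greedy design without logarithms]\label{lem:design}
Let $n$ be even and $W_0\succ0$. Let $Z$ be a random nonempty finite subset of $\{z\in\mathbb R^d:\|z\|_{W_0^{-1}}\le1\}$. Let $(\mathcal F_i)$ be a filtration, and let $Z_i$ be a copy of $Z$ independent of $\mathcal F_{i-1}$. Suppose that $z_i\in Z_i$ is $\mathcal F_i$-measurable, that $W_i=W_{i-1}+z_iz_i^\top$, and that
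\[
\|z_i\|_{W_{i-1}^{-1}}^2\ge\tfrac14\max_{z\in Z_i}\|z\|_{W_{i-1}^{-1}}^2 .
\]
Then $a_i:=\E_Z\max_{z\in Z}\|z\|_{W_i^{-1}}^2$ satisfies $\E\exp(na_n/32)\le e^{3d}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure of the set of matrices $\E[zz^\top]$, over all randomized selections $z\in Z$. This set is convex and compact. Let $\Sigma_\star$ maximize $\log\det(W_0+n\Sigma)$ over $\mathcal C$. Put
\[
W_\star=W_0+n\Sigma_\star,\qquad X_i=\det W_\star/\det W_i .
\]
We show that $\det W_{n/2}$ is not much smaller than $\det W_\star$, and that $\det W_n$ is not much larger. The determinant then grows little in the second half, which forces $a_n$ to be small.

\noindent\textbf{Step 1: the final determinant.} First-order optimality gives $\tr(W_\star^{-1}\Sigma)\le\tr(W_\star^{-1}\Sigma_\star)\le d/n$ for all $\Sigma\in\mathcal C$. So $\E_Z\max_{z\in Z}\|z\|_{W_\star^{-1}}^2\le d/n$. Moreover,
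\[
\log(1/X_n)\le\tr(W_\star^{-1}W_n)-d\le\sum_{i=1}^n\|z_i\|_{W_\star^{-1}}^2 .
\]
Each summand lies in $[0,1]$ and has conditional mean at most $d/n$. Since $e^u\le1+(e-1)u$ on $[0,1]$,
\begin{equation}\label{eq:inv}
\E[1/X_n]\le e^{(e-1)d}.
\end{equation}

\noindent\textbf{Step 2: the determinant at half time.} We have $X_{i+1}=X_i/(1+\|z_{i+1}\|_{W_i^{-1}}^2)$, and $1/(1+u)\le1-u/2$ on $[0,1]$. Hence
\begin{equation}\label{eq:X}
\E[X_{i+1}\mid\mathcal F_i]\le X_i(1-a_i/8).
\end{equation}
By $W_i\succeq W_0$ and the arithmetic--geometric mean inequality,
\[
a_i\ge\tr(W_i^{-1}\Sigma_\star)\ge\frac{\tr(W_i^{-1}W_\star)-d}n\ge\frac dn\big(X_i^{1/d}-1\big).
\]
Put $p_i=(\E X_i)^{-1/d}>0$. Substitute the last bound into \eqref{eq:X} and apply Jensen's inequality to $x\mapsto x^{1+1/d}$. This gives
\[
\E X_{i+1}\le\E X_i\cdot\Big(1-\frac d{8n}\big(p_i^{-1}-1\big)\Big).
\]
The last factor is positive because $\E X_{i+1}>0$. Using $(1-u)^{-1/d}\ge1+u/d$ for $u<1$, we get $p_{i+1}\ge p_i+(1-p_i)/(8n)$. Therefore $1-p_i\le(1-1/(8n))^i$, whatever the value of $p_0$. In particular $p_{n/2}\ge1-e^{-1/16}\ge1/17$, that is, $\E X_{n/2}\le17^d$.

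\noindent\textbf{Step 3: the second half.} By \eqref{eq:X}, the process $X_i\exp\big(\frac18\sum_{k=n/2}^{i-1}a_k\big)$ is a supermartingale for $i\ge n/2$. The sequence $a_k$ is nonincreasing, so $\E[X_ne^{na_n/16}]\le17^d$. By \eqref{eq:inv} and the Cauchy--Schwarz inequality,
\[
\E e^{na_n/32}\le\big(17e^{e-1}\big)^{d/2}\le e^{3d}.\qedhere
\]
\end{proof}

\section{Technical Lemmas}
The following facts are standard.

\begin{lemma}[Sums of bounded variables]\label{lem:mart}
Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_t$ given the past. Each of the following holds with probability at least $1-p$:
\[
\sum_t\bar X_t\le2\sum_tX_t+2\log(1/p),\qquad\sum_tX_t\le2\sum_t\bar X_t+\log(1/p).
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp\sum_t(\bar X_t/2-X_t)$ and $\exp\sum_t(X_t-2\bar X_t)$ have mean at most $1$. Apply Markov's inequality.
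\end{proof}

\begin{lemma}[Sub-Gaussian quadratic forms]\label{lem:quad}
Suppose that $\E e^{\ip aU}\le e^{\|a\|_2^2}$ for all $a$. If $P$ is an orthogonal projection of rank $r$, then $\E e^{\|PU\|_2^2/8}\le2^{r/2}$.
\end{lemma}

\begin{proof}
For an independent standard Gaussian vector $g$, we have $\E e^{\|PU\|_2^2/8}=\E e^{\ip{Pg}U/2}\le\E e^{\|Pg\|_2^2/4}=2^{r/2}$.
\end{proof}

\begin{lemma}[Divergence between logistic labels]\label{lem:kl}
The divergence $\KL(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(u')))$ is at most $\frac12(u-u')^2$ times the maximum of $\sigma'$ between $u$ and $u'$. In particular it is at most $(u-u')^2/8$.
\end{lemma}

\begin{proof}
With $\psi(u)=\log(1+e^u)$, the divergence equals $\psi(u')-\psi(u)-\psi'(u)(u'-u)$. Apply Taylor's theorem with $\psi''=\sigma'\le1/4$.
\end{proof}

\end{document}
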